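\documentclass[leqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathds{E}}
\newcommand{\R}{\mathds{R}}
\newcommand{\N}{\mathds{N}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\toD}{\stackrel{\mathcal D}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[One factor per column]{One factor per column: A direct proof of the limit theorem for adjusted estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{contingency table; post-stratification; central limit theorem; characteristic function.}

\begin{abstract}
When the column marginal of a contingency table is known, the observed columns can be rescaled to match it. Niebuhr and Trabs showed that the resulting row sums are asymptotically normal and that they improve on the raw frequencies unless rows and columns are independent. This note gives a direct proof. Given the column labels, the characteristic function of the estimation error is an exact product with one factor per column, and the limit law is read off from the factors. The estimator is not linearized, and neither the delta method, nor Slutsky's lemma, nor an earlier central limit theorem is used.
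\end{abstract}
\maketitle

\section{Introduction}

A sample of categorical data rarely reproduces the proportions which are known for its population from a census or a register. The usual remedy, called post-stratification in survey sampling, is to reweight the observations until it does. Since the weights are computed from the sample, the weighted observations are dependent and the estimator is a sum of ratios. The classical central limit theorem does not apply to it as it stands.

For a two-way table with one known marginal, \citet[Theorem~3.4]{NT} determined the limit law of the adjusted estimator of the other marginal. Their proof starts from the central limit theorem for all cell frequencies, differentiates the adjustment, and evaluates a fourfold sum for the covariance. Shorter proofs proceed in the same two stages: a limit theorem is first established for a linear statistic and then carried over to the estimator. It is natural to ask whether two stages are needed.

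One stage suffices. The weights depend on the column labels only. Once these labels are fixed, the textbook computation behind the central limit theorem applies to the adjusted estimator itself. The proof consists of the product formula \eqref{product} and the limit of its factors. It covers the full statement, including cells of probability zero, singular covariance matrices and any convention for empty sample columns.

The adjustment is one step of the fitting procedure of \citet{DS}, and its limit law has been obtained in several settings. \citet[Section~4.3]{G} treats it for Monte Carlo methods. \citet[Proposition~4]{AB} prove a functional version for any fixed number of fitting steps. \citet{S} allows more general group membership, extracting the columns by stopping times and comparing them with samples of deterministic size. The shortest earlier argument we know is the standard linearization of a ratio by its residuals, which also underlies the risk bounds of \citet{LMPH}. We compare it with the present proof in Remark~\ref{comparison}.

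The devices used below are classical. Conditioning on the column counts is advocated by \citet{HS}, and \citet{TYD} use it to apply stratified Berry--Esseen bounds to post-stratification in finite populations. Averaging a power of a characteristic function over a random exponent goes back at least to \citet{R}. For the passage from conditional to unconditional limits see \citet{CR} or, in terms of characteristic functions, \citet[Appendix~C]{C}. Our contribution is only the observation that these devices prove the theorem outright, with no other normal approximation as an input.

Section~\ref{1dim} recalls an elementary limit for a single column. Section~\ref{2dim} states the theorem and the variance comparison, and Section~\ref{conclusions} sums up. The proofs are given in Section~\ref{proofs}.

\section{One-dimensional distributions}\label{1dim}

If $m$ independent copies of a random variable with characteristic function $\varphi$ all receive the weight $a$, then their weighted sum $S$ satisfies $\E[e^{\imag S}]=\varphi(a)^m$. The usual choice is $a=m^{-1/2}$, but in the limit only the product $ma^2$ matters.

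\begin{lemma}\label{power}
Let $\varphi$ be the characteristic function of a centered random variable with finitely many values and variance $\sigma^2\ge0$. If $m_n\in\N$ and $a_n\in\R$ satisfy $m_n\to\infty$ and $m_na_n^2\to v<\infty$, then
\[
\varphi(a_n)^{m_n}\to e^{-v\sigma^2/2}.
\]
\end{lemma}

This freedom in the choice of $a_n$ will absorb the random weights. Besides the strong law of large numbers and bounded convergence, the only result we quote is L\'evy's continuity theorem \citep[Theorem~2.13]{V}: if $\Gamma$ is symmetric and positive semi-definite, and if random vectors $V_n$ in $\R^I$ satisfy $\E[e^{\imag c^\top V_n}]\to e^{-c^\top\Gamma c/2}$ for every $c\in\R^I$, then $V_n\toD\mathcal N(0,\Gamma)$.

\section{Contingency tables}\label{2dim}

Consider i.i.d.\ pairs $(X_t,Y_t)$, $t\ge1$, in $\{1,\dots,I\}\times\{1,\dots,J\}$ with cell probabilities $p_{ij}$. The row marginal $p_{i\cdot}=\sum_jp_{ij}$ is to be estimated, and the column marginal $p_{\cdot j}=\sum_ip_{ij}$ is known. Columns of probability zero are deleted, so that $p_{\cdot j}>0$ for all $j$. Among the first $n$ observations, let $N_{ij}$ be the number in cell $(i,j)$ and $N_j=\sum_iN_{ij}$ the number in column $j$. The raw and the adjusted estimators are
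\begin{equation}\label{estimators}
\hat p_{i\cdot}:=\sum_{j=1}^J\frac{N_{ij}}{n}
\qquad\text{and}\qquad
\tilde p_{i\cdot}:=\sum_{j=1}^Jp_{\cdot j}\frac{N_{ij}}{N_j},\qquad i=1,\dots,I.
\end{equation}
On samples with some $N_j=0$, the $\tilde p_{i\cdot}$ may be assigned arbitrary real values.

\begin{theorem}[Niebuhr and Trabs]\label{main}
As $n\to\infty$,
\[
\sqrt n\big((\tilde p_{1\cdot},\dots,\tilde p_{I\cdot})^\top-(p_{1\cdot},\dots,p_{I\cdot})^\top\big)\toD\mathcal N(0,\Gamma),
\]
where
\begin{equation}\label{gamma}
\Gamma_{k,l}=p_{k\cdot}\mathds 1_{k=l}-\sum_{j=1}^J\frac{p_{kj}p_{lj}}{p_{\cdot j}},\qquad k,l=1,\dots,I.
\end{equation}
\end{theorem}

The case $J=1$ is the multinomial central limit theorem. Merging all columns into one therefore shows that the raw estimators have the asymptotic covariance matrix $\Sigma$ with entries $\Sigma_{k,l}=p_{k\cdot}\mathds 1_{k=l}-p_{k\cdot}p_{l\cdot}$.

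To compare the two matrices, give row $i$ a score $c_i$. Then $c^\top\Sigma c$ is the total variance of the score $c_{X_1}$, whereas the proof of the theorem produces $c^\top\Gamma c$ as its average variance within the columns. The adjustment thus removes the variance between the columns, which is Corollary~3.6 of \citet{NT}.

\begin{corollary}\label{gain}
For every $c\in\R^I$,
\[
c^\top(\Sigma-\Gamma)c=\Var\big(\E[c_{X_1}|Y_1]\big)\ge0.
\]
The matrices $\Sigma$ and $\Gamma$ coincide exactly when $X_1$ and $Y_1$ are independent.
\end{corollary}

\begin{remark}\label{comparison}
The standard linearization writes, when no column is empty,
\[
\sqrt n(\tilde p_{i\cdot}-p_{i\cdot})=\sum_{j=1}^J\frac{np_{\cdot j}}{N_j}Z_{ij},
\qquad Z_{ij}:=\frac1{\sqrt n}\Big(N_{ij}-\frac{p_{ij}}{p_{\cdot j}}N_j\Big).
\]
It obtains the joint limit of the residuals $Z_{ij}$ from the multivariate central limit theorem, removes the weights by the law of large numbers and Slutsky's lemma, and computes the covariance of the sums $\sum_jZ_{ij}$. With those theorems quoted, this also takes only a few lines. But these lines are a reduction of Theorem~\ref{main} to its own one-column case, applied to $IJ$ categories. The usual proof of that case, by a product formula, Lemma~\ref{power} and L\'evy's theorem, lies underneath.

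In Section~\ref{proofs} the same three steps prove the general case at once. The second stage, with its auxiliary array, its joint limit law and Slutsky's lemma, drops out. What remains of it is to take the expectation of a random variable bounded by one.
\end{remark}

\section{Conclusions}\label{conclusions}

The limit theorem for the adjusted estimator can be proved in the same way as the one for raw frequencies, with $J$ factors in place of one. Column $j$ contributes $N_j$ observations of weight $\sqrt n\,p_{\cdot j}/N_j$. Their squared weights add up to $np_{\cdot j}^2/N_j$, which tends to $p_{\cdot j}$. This one limit accounts both for the asymptotic normality and for the form of the covariance matrix.

\section{Proofs}\label{proofs}

\subsection*{Proof of Lemma~\ref{power}}
Taylor's formula gives $\log\varphi(a)=-\sigma^2a^2/2+O(|a|^3)$ as $a\to0$, for the principal logarithm. Since $a_n\to0$, it follows that $m_n\log\varphi(a_n)\to-v\sigma^2/2$. \qed

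\subsection*{Proof of Theorem~\ref{main}}
Fix $c\in\R^I$. Given $Y_1=j$, let $\mu_j$ and $\sigma_j^2$ be the mean and the variance of $c_{X_1}$, and let $\varphi_j$ be the characteristic function of $c_{X_1}-\mu_j$. Since $\sum_ic_ip_{i\cdot}=\sum_jp_{\cdot j}\mu_j$, definition \eqref{estimators} yields, when no column is empty,
\[
S_n:=\sqrt n\sum_{i=1}^Ic_i(\tilde p_{i\cdot}-p_{i\cdot})
=\sum_{j=1}^J\frac{\sqrt n\,p_{\cdot j}}{N_j}\sum_{t\le n:\,Y_t=j}(c_{X_t}-\mu_j).
\]
Given $Y_1,\dots,Y_n$, the counts $N_j$ are constants and $X_1,\dots,X_n$ are independent, because they take the values $i_1,\dots,i_n$ with probability $\prod_tp_{i_tY_t}/p_{\cdot Y_t}$. Hence, when no column is empty,
\begin{equation}\label{product}
\E\big[e^{\imag S_n}\big|Y_1,\dots,Y_n\big]=\prod_{j=1}^J\varphi_j\Big(\frac{\sqrt n\,p_{\cdot j}}{N_j}\Big)^{N_j}.
\end{equation}
Almost surely $N_j/n\to p_{\cdot j}>0$ for all $j$. Along every such sequence of labels, \eqref{product} holds for all large $n$, and Lemma~\ref{power} applies to the $j$-th factor with $v=\lim np_{\cdot j}^2/N_j=p_{\cdot j}$. The left-hand side of \eqref{product} always has modulus at most one, so bounded convergence gives
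\[
\E\big[e^{\imag S_n}\big]\to\exp\Big(-\frac12\sum_{j=1}^Jp_{\cdot j}\sigma_j^2\Big).
\]
Finally, $\mu_j=\sum_ic_ip_{ij}/p_{\cdot j}$ and \eqref{gamma} show that
\begin{equation}\label{within}
0\le\sum_{j=1}^Jp_{\cdot j}\sigma_j^2=\sum_{i=1}^Ip_{i\cdot}c_i^2-\sum_{j=1}^Jp_{\cdot j}\mu_j^2=c^\top\Gamma c,
\end{equation}
and L\'evy's continuity theorem completes the proof. \qed

\subsection*{Proof of Corollary~\ref{gain}}
Subtracting \eqref{within} from $c^\top\Sigma c=\sum_ip_{i\cdot}c_i^2-(\sum_jp_{\cdot j}\mu_j)^2$ leaves $\Var(\mu_{Y_1})$, which is the asserted identity. The symmetric matrix $\Sigma-\Gamma$ is therefore zero if and only if $\mu_1=\dots=\mu_J$ for every $c$. This says that the conditional distribution $(p_{ij}/p_{\cdot j})_{i=1,\dots,I}$ does not depend on $j$, that is, $X_1$ and $Y_1$ are independent. \qed

\end{document}
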